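# Limits of Constraint Reduction and Schur Complement Reuse in Block Diagonal Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the Schur complement work that can be avoided by interior point methods taking straight predictor steps in the Frobenius neighborhood of the feasible or infeasible central path. Consider problems with $m$ equality constraints and $p$ blocks of order $d\ge2$, where $n=pd$ is large. Let the gap be reduced by a factor $e^{L}$, with $L$ at least a fixed multiple of $\ln n$. The Schur complement matrix is a sum of $p$ terms, one per block.

We construct a problem on which the constraint-reduced predictor of Park and O'Leary must evaluate $\Omega(p\sqrt n\,L)$ terms, however its active blocks are chosen. If terms may also be stored and given nonnegative weights, then in the worst case $\Theta(\sqrt{n\min(m,p)}\,L)$ terms are necessary and sufficient for a constant-factor spectral approximation at every iterate. This upper bound uses advance knowledge of the path, and an online randomized rule loses only the square root of a logarithm. The cost of selecting terms is not counted.

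Maintaining such an approximation by arbitrary rank-one updates takes $\Theta(\sqrt{nm\min(m,d)}\,L)$ updates in the worst case. Reusing the whole matrix up to relative condition number $\kappa$ takes $\Theta(\sqrt n\,\kappa^{-1/8}L)$ evaluations, for $d\ge4$, $m\ge8$, and $\kappa$ between a large constant and a small multiple of $n^4$.

**Keywords:** semidefinite programming, interior point methods, constraint reduction, Schur complement, partial updating, lower bounds.

**AMS Classification:** 90C22, 90C51, 90C60, 65K05

## 1 Introduction

In this work we determine how much can be saved, in the worst case, by not forming the whole Schur complement matrix at every step of an interior point method (IPM) for block diagonal semidefinite programming (SDP).

Park and O'Leary [12] showed that the infeasible predictor-corrector method of Potra and Sheng [13] keeps its $O(nL)$ iteration bound when the terms of some blocks are dropped. Their analysis does not say how many blocks can be dropped, so the total that it guarantees is $O(pnL)$ terms. They also raise the question of reusing the Schur complement matrix. We study both kinds of saving.

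Both ideas began in linear programming (LP). Constraint reduction was developed by Dantzig and Ye [2] and by Tits, Absil, and Woessner [15], among others. Karmarkar [7] refreshed only those terms that had changed appreciably, an average of $O(\sqrt p)$ per short step. Nesterov and Nemirovskii [10] combined such updating with iterative solvers. Lee and Sidford [8] combined it with leverage score sampling, and for rank-one terms their technique yields about $\sqrt m$ changes per short step, up to logarithmic factors.

For SDP, Park [11] added superlinear convergence to the method of [12]. De Carli Silva, Harvey, and Sato [3], extending [1], showed that $O(m)$ reweighted terms approximate any one sum of positive semidefinite matrices of order $m$. Jiang et al. [6] and Huang et al. [5] used low-rank updates of the slack matrix, and [19] uses an endpoint bound on its movement. Vladu [17] maintained a preconditioner by rank-one corrections. All of these results are upper bounds. Lower bounds for infrequent Hessian evaluation are known in an oracle model of smooth convex minimization [18], but we know of none for the Schur complement matrices along a central path.

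Table 1 lists our results. The lower bounds come from one family of strictly complementary problems. They hold for large $n$, equal blocks of order at least two, and small tolerance (Assumption 3.1). The last three rows concern methods that keep a spectral approximation at every iterate.

| Saving allowed | Quantity counted | Lower bound | Upper bound |
|---|---|---|---|
| Dropping, as in [12] | terms | $\Omega(p\sqrt n\,L)$, Theorem 3.1 | same order with no dropping, from a feasible start [9] |
| Dropping, storing, nonnegative weights | terms | $\Omega(\sqrt{n\min(m,p)}\,L)$, Theorem 3.2 | same order, Theorem 4.1 |
| Rank-one updating | updates | $\Omega(\sqrt{nm\min(m,d)}\,L)$, Theorem 3.3 | same order, Theorem 4.3 |
| Whole-matrix reuse | matrices | $\Omega(\sqrt n\,\kappa^{-1/8}L)$, Theorem 3.4 | same order, Theorem 4.4 |

*Table 1: Worst-case counts. The last row needs $d\ge4$, $m\ge8$, and $\kappa$ between a large constant and a small multiple of $n^4$.*

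Thus dropping alone gives no worst-case gain. Storing and weighting bring the count down to $\sqrt{\min(m,p)}$ per short step, for blocks of any size, and no further. The better of partial updating and sparsification gives only $\min(\sqrt p,m)$. For $m\le d$, the third row says that updating a factorization is no better in order than recomputing it at each of $\sqrt n\,L$ steps.

Section 2 defines the methods that we consider. We prove the lower bounds in Section 3 and the upper bounds in Section 4. Section 5 discusses limitations and open questions.

## 2 Interior Point Runs and the Schur Complement Matrix

We use the notation in Table 2. The problems are

$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,$$

$$\max\ b^Ty\quad\text{s.t.}\quad \textstyle\sum_i y_iA_i+Z=C,\quad Z\succeq0 .$$

All these matrices are block diagonal, with $p$ blocks, total order $n$, and largest block order $d$.

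| Notation | Meaning |
|---|---|
| $N[\xi]$ | $\xi^TN\xi$ |
| $A$, $B$ are within a factor $\mu$ | $A/\mu\preceq B\preceq\mu A$ |
| $\mathcal A_j$ | the matrix whose $i$th row is the vectorized $j$th block of $A_i$ |
| $\operatorname{symm}(A)$ | $(A+A^T)/2$ |
| $c$, $K$ | small and large positive absolute constants, which may vary |
| $O$, $\Omega$, $\asymp$ | bounds up to absolute constants |

*Table 2: Notation.*

**Assumption 2.1.** *The $A_i$ are linearly independent, and both problems are strictly feasible.*

In particular, $m\le nd$.

### 2.1 Runs

The residuals of $(X,y,Z)$ are $b_i-A_i\bullet X$ and $R_d=C-Z-\sum_iy_iA_i$. Given a starting point with parameter $\tau_0$, we call $(X,y,Z,\tau)$ *admissible* if $0<\tau\le\tau_0$, its residuals are $\tau/\tau_0$ times the initial ones, $X,Z\succ0$, and

$$\|Z^{1/2}XZ^{1/2}-\tau I\|_F\le\tau/2. \tag{1}$$

We allow two starts.

- **(F)** The start is a strictly feasible point satisfying (1) with $\tau=\tau_0$.
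- **(I)** The start is $X^0=Z^0=\rho I$, $y^0=0$, $\tau_0=\rho^2$, where $\rho\ge\max(\|X^*\|,\|Z^*\|)$ for some optimal solution.

A *run* proceeds from the start by two kinds of steps. A *corrector* moves to any admissible point with the same $\tau$. A *predictor* of length $\theta\in(0,1]$ moves from $\tau$ to $(1-\theta)\tau$ along a segment whose points with positive parameter are all admissible.

The run stops when $\tau<\tau^*$, and the points visited before that are its *iterates*. We put $L=\ln(\tau_0/\tau^*)$ and assume $L\ge1$. Algorithm SDP:Reduced of [12], started with $y^0=0$, produces a run [12, Lemmas 3.1–3.3].

### 2.2 Four Ways to Save Work

The Schur complement matrix at an iterate is the sum of $p$ *terms*,

$$M=\sum_{j=1}^pM_j,\qquad M_j=\mathcal A_j(X_j\otimes Z_j^{-1})\mathcal A_j^T .$$

**Dropping.** The predictor of [12, (22)–(26)] evaluates the terms of $\widehat p$ *active* blocks, whose sum must be nonsingular. Its direction satisfies $A_i\bullet(X+\Delta X)=b_i$, $\ \sum_i\Delta y_iA_i+\Delta Z=R_d$, and

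$$X_j+\Delta X_j=\begin{cases}-\operatorname{symm}(X_j\,\Delta Z_j\,Z_j^{-1}),&j\text{ active},\\ -\operatorname{symm}(X_j\,R_{d,j}\,Z_j^{-1}),&j\text{ inactive}.\end{cases}\tag{2}$$

The other three schemes keep a *$\kappa$-approximation* $\widehat M$ of $M$ at every iterate. This means that a positive multiple of $\widehat M$ lies between $M$ and $\kappa M$. Any guarantee that is uniform in the right-hand side requires this property. Indeed, if $\widehat M\succ0$ and $\widehat M^{-1}g$ approximates $M^{-1}g$ with relative $M$-norm error at most $q<1$ for all $g$, then we can take $\kappa=(1+q)/(1-q)$.

**Term reuse.** Each $\widehat M$ is a nonnegative combination of stored terms. We count the terms evaluated.

**Updating.** Each $\widehat M$ comes from its predecessor by positive rescaling, which is free, and by adding rank-one matrices of either sign, which we count.

**Whole-matrix reuse.** Each $\widehat M$ is the most recently evaluated complete Schur complement matrix. We count the evaluations.

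### 2.3 Movement of the Central Path

Write $\tau=\tau_0e^{-s}$. For each $s\ge0$ there is a unique admissible point with $XZ=\tau I$, called the *center*, and it is analytic in $s$. This follows from standard central path theory, since the problem with the prescribed residuals is strictly feasible: take a convex combination of the start and an optimal solution.

We write $X(s)$, $Z(s)$, $M(s)$, $M_j(s)$ for values at the center. Some proofs here and in later sections are deferred to the Appendix.

**Lemma 2.1.** *At an admissible point with $\tau=\tau_0e^{-s}$, the matrices $X$ and $Z$ are within a factor 2 of $X(s)$ and $Z(s)$. Hence each $M_j$ is within a factor 4 of $M_j(s)$.*

*Proof.* See Appendix. □

Put $Y=Z/\sqrt\tau$. By (1), $M_j$ lies between $\frac12$ and $\frac32$ times $\mathcal A_j(Y_j^{-1}\otimes Y_j^{-1})\mathcal A_j^T$, and it equals this matrix at a center. Therefore

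$$Y_j,\ Y_j'\text{ within a factor }\mu\quad\Longrightarrow\quad M_j,\ M_j'\text{ within a factor }3\mu^2, \tag{3}$$

and for two centers the factor is $\mu^2$. Along the path define

$$V=Y^{-1/2}\,\frac{dY}{ds}\,Y^{-1/2},\qquad E(s,t)=\int_s^t\|V\|_F^2 .$$

The next lemma rests on the usual primal-dual orthogonality and on a trace bound similar to [13, Lemma 3.2].

**Lemma 2.2.** *For either start, $E(0,L)\le5nL$. If $s<t$ and $\mu_1,\dots,\mu_n$ are the eigenvalues of $Y(s)^{-1}Y(t)$, then*

$$\sum_i\frac{(\mu_i-1)^2}{\mu_i}\le2\sinh\Big(\frac{t-s}2\Big)E(s,t). \tag{4}$$

*Proof.* See Appendix. □

## 3 Lower Bounds

Throughout this section we assume the following.

**Assumption 3.1.** *All blocks have order $d\ge2$, and $n=pd$ exceeds a sufficiently large absolute constant. The start is (F) or (I), with $\tau^*\le n^{-6}$ and $1\le\tau_0\le1/\tau^*$.*

We work in the *window* $\tau^*\le\tau\le n^{-2}$. Lengths of its subintervals are measured in $\ln\tau$. The length $\Lambda$ of the window satisfies $\Lambda\ge4\ln n$ and $\Lambda\ge L/3$.

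### 3.1 A Family of Hard Problems

We use repeated linear constraints to press the central path against a parabola. Bending the path by repeating constraints is an idea used for LP by Deza, Nematollahi, and Terlaky [4].

Fix integers $r\ge1$, $w\ge64^2$, and $v\ge0$ with $2r+rw+v\le n$. Among the $n$ indices choose $r$ disjoint *pairs*, each inside one block, and call the other indices *singles*. A *cell* is a pair or a single. Also choose a set of *links*, which are off-diagonal positions that join different cells of one block.

The dual problem minimizes $\sum_i\zeta_i+\chi$, and its slack matrix is defined as follows.

- On pair $i$ it equals $\begin{bmatrix}1&\eta_i\\ \eta_i&\zeta_i\end{bmatrix}$.
- For each $i$, it equals $\eta_i+\tau^*$ on $w$ singles *attached* to pair $i$. These may lie in any blocks.
- It equals $\chi$ on a set $B$ of $v$ further singles. The variable $\chi$ is absent if $v=0$.
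- It equals 1 on the remaining, *constant*, singles.
- Each link, with its transpose, holds a separate free variable. All other entries are zero.

The primal constraints are $X_{22}=1$ and $2X_{12}+\sum_{l\text{ attached}}X_{ll}=0$ for each pair (using indices 1, 2 within the pair), $\sum_{l\in B}X_{ll}=1$ if $v>0$, and $X=0$ on the links.

Assumption 2.1 holds. For the dual, take $\eta_i=\chi=1$, $\zeta_i=2$, and zero links. For the primal, take $X_{11}=2$ and $X_{12}=-1$ on each pair, with suitable positive values on the singles.

The point $y=0$ is optimal. A complementary $X^*$ is diagonal, with 1 at the second index of each pair, $1/v$ on $B$, and 0 elsewhere. Thus $X^*+Z^*\succ0$ and $\|X^*\|=\|Z^*\|=1$, so every $\rho\ge1$ is allowed in (I).

Put $(\varphi,\epsilon)=(\tau/\rho^2,\tau/\rho)$ for (I) and $(\varphi,\epsilon)=(0,0)$ for (F). Then $0\le\varphi\le\epsilon\le\tau$, and admissible points satisfy

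$$R_d=\varphi C-\epsilon I,\qquad A_i\bullet X=(1-\varphi)b_i+\epsilon\operatorname{tr}A_i . \tag{5}$$

**Lemma 3.1.** *Let $\tau^*/2\le\tau\le n^{-2}$. The central slack vanishes on the links. On every pair it equals the matrix $P$ with*

$$P[\xi]=a(\xi_1+u\xi_2)^2+\tau\xi_2^2/a,$$

*where $1\le a\le1+\tau$ and $u=u(\tau)$. It equals $a$ on the constant singles. On the attached singles it equals a number $z$ between $0.9\sqrt{w\tau/2}$ and $1.1\sqrt{w\tau/2}$. If $\tau'=e^{-h}\tau\le\tau$ is in the same range, then*

$$u(\tau)-u(\tau')\ge\sqrt\tau\,\Big(\tfrac14\sqrt w\,\min(h,1)-1\Big). \tag{6}$$

*Proof.* See Appendix. □

Inequality (6) forces every run to have closely spaced iterates.

**Lemma 3.2.** *The following hold for every run on a problem in the family.*

1. *If a predictor segment passes through a value $\tau$ in the window and continues to $(1-\theta)\tau$, then $\theta\le32/\sqrt w\le\frac12$.*
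2. *Every closed subinterval of the window of length $64/\sqrt w$ contains the parameter of an iterate.*
3. *Let $T\ge8$ and $w\ge(24T)^2$. The window contains $J+1$ iterates, called checkpoints, with $J\ge\sqrt w\,L/(96T)$. Consecutive checkpoints have parameter ratio at most $e$, and any two checkpoints $\tau'<\tau$ satisfy $u(\tau)-u(\tau')\ge T\sqrt\tau$.*

*Proof.* Let $Z$ and $Z'$ be the slacks on the segment at $\tau$ and at $\tau'=(1-\theta/2)\tau$. The slack at the far end is positive semidefinite, so $Z'\succeq Z/2$. By Lemma 2.1, $P(\tau)\preceq8P(\tau')$.

Testing this with $\xi=(-u(\tau'),1)$ gives $|u(\tau)-u(\tau')|\le3\sqrt\tau$. Here $\theta/2\le h<1$, so (6) gives $\sqrt w\,\theta/8\le4$. This is part 1.

A subinterval containing no iterate is crossed by one segment. By part 1, its length is $-\ln(1-\theta)<2\theta\le64/\sqrt w$. This is part 2.

For part 3, cut the window into pieces of length $D=8T/\sqrt w\le\frac13$, and choose an iterate in every second piece. Consecutive choices are between $D$ and $3D$ apart, and $J\ge\Lambda/(4D)$. By (6), the difference in $u$ is at least $(2T-1)\sqrt\tau$. □

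Next we compute the Schur complement matrix. Define

$$q_\tau(\xi)=\xi_1^2+(\xi_2-u(\tau)\xi_1)^2/\tau,\qquad f_\tau=(1,u(\tau)).$$

Then

$$q_\tau(f_\tau)=1,\qquad q_\tau(f_{\tau'})\ge(u(\tau)-u(\tau'))^2/\tau. \tag{7}$$

**Lemma 3.3.** *At a center in the window, $M(s)$ is a direct sum. It has one part for each $(\eta_i,\zeta_i)$, one for $\chi$ if $v>0$, and one for the links between each two cells. Its quadratic form has the following values.*

1. *On $(\Delta\eta_i,\Delta\zeta_i)=(\xi_1,2\xi_2)$, it lies between $3q_\tau(\xi)$ and $5q_\tau(\xi)$.*
2. *On two links joining a pair to a single $l$, with values $\xi$, it is $\asymp(\tau/Z_{ll})\,q_\tau(\xi)$.*
3. *On four links joining two pairs, with values $\xi\xi^T$, it is $\asymp\tau\,q_\tau(\xi)^2$.*

*Proof.* Let $D=\sum_i\Delta y_iA_i$. The central $Z$ is a direct sum over the cells, so

$$M(s)[\Delta y]=\tau\sum_{\text{cells }k,k'}\operatorname{tr}\big(Z_k^{-1}D_{kk'}Z_{k'}^{-1}D_{kk'}^T\big).$$

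This gives the direct sum.

For part 1, use $\det P=\tau$ and the identity $\operatorname{tr}(N^2)=(\operatorname{tr}N)^2-2\det N$ for $2\times2$ matrices. The value is

$$4a^2(\xi_2-u\xi_1)^2/\tau+(2+w\tau/z^2)\,\xi_1^2,$$

and both $4a^2$ and $2+w\tau/z^2$ lie in $[3,5]$.

The values in parts 2 and 3 are $2\tau P^{-1}[\xi]/Z_{ll}$ and $2\tau(P^{-1}[\xi])^2$, where $P^{-1}[\xi]=\xi_1^2/a+a(\xi_2-u\xi_1)^2/\tau$. □

### 3.2 Lower Bound for Dropping

The first theorem makes no spectral assumption. It holds for every selection rule, whether or not the conditions of [12] are imposed, and it does not charge for correctors.

**Theorem 3.1.** *There is a problem with $m=3$ such that, in every run whose predictors satisfy (2), a predictor that starts in the window with $\widehat p$ active blocks has length*

$$\theta=O\Big(\frac{\widehat p}{p\sqrt n}\Big).$$

*Consequently the predictors of the run evaluate $\Omega(p\sqrt n\,L)$ terms.*

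*Proof.* Take $r=1$, $w=v=\lfloor n/2\rfloor-1$, and no links. At the given iterate all singles in $B$ have the same slack $\sigma$. Write $x_l=X_{ll}$.

By (5), $\sum_Bx_l=1-\varphi+\epsilon v\in[1,2]$. By (1), $x_l\sigma\in[\tau/2,3\tau/2]$. Hence $\sigma\ge v\tau/4$, and

$$x_l\le6/v,\qquad \gamma_0:=\epsilon/\sigma\le4/v .$$

Let $\gamma=-\Delta\sigma/\sigma$. The matrices $Z$, $\Delta Z$, and $R_d$ are direct sums over the cells. So (2) gives $x_l+\Delta x_l=\gamma x_l$ when $l\in B$ lies in an active block, and $x_l+\Delta x_l=\gamma_0x_l$ otherwise.

These numbers sum to 1, and the inactive ones contribute at most $8/v\le\frac12$. If $\widehat v$ members of $B$ lie in active blocks, it follows that $\widehat v\ge1$ and

$$\gamma\ge v/(12\widehat v). \tag{8}$$

Suppose first that $\widehat v\le v/2$. By (1), the average of $x_l\sigma/\tau$ over the inactive members of $B$ is within $1/\sqrt{2v}$ of 1, both before and after the step. Since $\theta\le\frac12$, the step multiplies this average by

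$$(1-\theta\gamma)\Big(1+\frac{\theta\gamma_0}{1-\theta}\Big)\le(1-\theta\gamma)(1+\gamma_0).$$

This factor must be at least $1-\sqrt{2/v}$. Therefore $\theta\gamma\le\sqrt{2/v}+\gamma_0\le2/\sqrt v$, and (8) gives $\theta\le24\widehat v/v^{3/2}$.

If instead $\widehat v>v/2$, Lemma 3.2 gives $\theta\le64\widehat v/v^{3/2}$. In both cases the first claim follows from $\widehat v\le\widehat p\,d$ and $v\ge n/3$.

By Lemma 3.2, the predictors that start in the window reduce $\ln\tau$ by at least $\Lambda-1$ in total, and each reduces it by at most $2\theta$. Thus $\sum\theta=\Omega(L)$, and $\sum\widehat p=\Omega(p\sqrt n\,L)$. □

### 3.3 Lower Bounds for Reuse and Updating

The next bound allows terms to be evaluated anywhere, with complete knowledge of the problem.

**Theorem 3.2.** *Let $m\ge2$, $\kappa\ge1$, and $n\ge K\kappa$. There is a problem with at most $m$ equality constraints that has the following property. Let $\mathcal D$ be a set of matrices, each of the form $\mathcal A_jW\mathcal A_j^T$ for some block $j$ and some $W\succeq0$. Suppose that, at every iterate of some run, a nonnegative combination of members of $\mathcal D$ is a $\kappa$-approximation of $M$. Then*

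$$|\mathcal D|=\Omega\big(\kappa^{-1}\sqrt{n\min(m,p)}\;L\big).$$

*Proof.* Take

$$r=\min\big(\lfloor m/2\rfloor,\ p,\ \lfloor n/(K\kappa)\rfloor\big),\qquad w=\lfloor n/r\rfloor-2,\qquad v=0,$$

with the pairs in distinct blocks and no links. For large $K$, Lemma 3.2 applies with $T=11\sqrt\kappa$.

Fix a pair, lying in block $j$, and work in its plane from part 1 of Lemma 3.3. Let $g=(0,1)$, so that $q_\tau(g)=1/\tau$. At a checkpoint, Lemmas 2.1 and 3.3 give $M[f_\tau]\le20$ and $M[g]\ge3/(4\tau)$. Hence

$$\widehat M[f_\tau]\le27\kappa\tau\,\widehat M[g].$$

The weights are nonnegative and the members of $\mathcal D$ are positive semidefinite. So some $N\in\mathcal D$ satisfies

$$N[g]>0,\qquad N[f_\tau]\le27\kappa\tau\,N[g]. \tag{9}$$

The direction $g$ changes only the variable $\zeta_i$ of the pair, so $N$ belongs to block $j$.

Suppose one $N$ satisfied (9) at two checkpoints $\tau'<\tau$. Since $f_\tau-f_{\tau'}=(u(\tau)-u(\tau'))g$, the triangle inequality for the seminorm $\sqrt{N[\cdot]}$ would give

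$$u(\tau)-u(\tau')\le2\sqrt{27\kappa\tau}<T\sqrt\tau,$$

contrary to Lemma 3.2.

Each of the $r$ blocks therefore contributes at least $J$ members, and $rJ=\Omega(\sqrt{rn/\kappa}\,L)$. Finally, $r=\Omega(\min(m,p)/\kappa)$ because $p\le n$. □

With links, the motion of one pair disturbs many directions of $M$ at once.

**Theorem 3.3.** *Let $2\le m\le nd$, $\kappa\ge1$, and $n\ge K\kappa$. There is a problem with at most $m$ equality constraints on which, in every run, maintaining a $\kappa$-approximation by updating takes*

$$\Omega\big(\kappa^{-1}\sqrt{nm\min(m,d)}\;L\big)$$

*rank-one updates. This remains true if each $\widehat M$ may differ from a $\kappa$-approximation by a matrix of rank at most $cm/\kappa$.*

*Proof.* Take

$$k=\min(\lfloor m/2\rfloor,\lfloor d/2\rfloor),\quad r=\min\big(\lfloor m/(2k)\rfloor,\lfloor n/(K\kappa)\rfloor\big),\quad w=\lfloor n/r\rfloor-2,\quad v=0 .$$

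Place at most $\max(1,\lfloor d/4\rfloor)$ pairs in each block. This leaves room for at least $n/8\ge r$ pairs. Link both indices of each pair to $k-1$ singles of its block.

The variables form $\nu=rk\le m/2$ planes of the first two types in Lemma 3.3. Since $m/k\le3n$, we have $\nu=\Omega(m/\kappa)$.

Take $T=K_1\sqrt\kappa$ in Lemma 3.2, where $K_1$ is a large absolute constant and $K$ is chosen afterwards. Let $M$ and $M'$ be the Schur complement matrices at consecutive checkpoints $\tau>\tau'$. Let $F$ be the span of the copies of $f_\tau$ in the $\nu$ planes, and let $F'$ be the span of the copies of $f_{\tau'}$.

By Lemma 3.1, the weights $\tau/Z_{ll}$ change only by bounded factors between the two checkpoints. So (7) and Lemmas 2.1 and 3.3 give

$$M'[x]\ge cT^2M[x]\ \ (x\in F),\qquad M[x]\ge cT^2M'[x]\ \ (x\in F'), \tag{10}$$

with $c$ independent of $K_1$ and $K$.

Let $\widehat M$ and $\widehat M'$ be $\kappa$-approximations of $M$ and $M'$, and let $t>0$. On the kernel of $\widehat M'-t\widehat M$, the ratio $M'[x]/M[x]$ varies by a factor of at most $\kappa^2$. If this matrix had rank less than $\nu$, its kernel would meet both $F$ and $F'$ nontrivially. Then (10) would give $c^2T^4\le\kappa^2$, which is false for large $K_1$.

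So at least $\nu$ updates occur between consecutive checkpoints. If errors of rank at most $\nu/4$ are allowed, at least $\nu/2$ occur. The total is $\Omega(\nu J)=\Omega(\sqrt{n\nu k/\kappa}\,L)$, and $k\asymp\min(m,d)$. □

**Theorem 3.4.** *Let $d\ge4$ and $1\le\kappa\le n^4/K$. There is a problem with $m=8$ on which, in every run, maintaining a $\kappa$-approximation by whole-matrix reuse takes $\Omega(\sqrt n\,\kappa^{-1/8}L)$ evaluations.*

*Proof.* Take two pairs in one block, joined by four links, with $w=\lfloor n/2\rfloor-2$ and $v=0$.

Suppose the matrices at two iterates $\tau$ and $\tau'=e^{-h}\tau\le\tau$ in the window are $\kappa'$-approximations of each other. Compare their ratios on the link values $f_\tau f_\tau^T$ and $f_{\tau'}f_{\tau'}^T$. By Lemma 2.1, part 3 of Lemma 3.3, (7), and (6),

$$\kappa'\ge c\,q_{\tau'}(f_\tau)^2q_\tau(f_{\tau'})^2\ge c\,e^{2h}\max\Big(0,\ \tfrac14\sqrt w\min(h,1)-1\Big)^8 . \tag{11}$$

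For $h\ge1$ the right side is $\Omega(e^{2h}n^4)$.

Apply (11) with $\kappa'=\kappa$. For large $K$, a matrix evaluated in the window can serve only iterates in an interval of length $O(\kappa^{1/8}/\sqrt n)$.

At most one matrix is inherited from before the window. Any two iterates in the window that it serves satisfy (11) with $\kappa'=\kappa^2$, so they lie in an interval of length at most $2\ln n$.

By Lemma 3.2, all these intervals cover the window once each is extended by $64/\sqrt w$ at both ends. Since $\Lambda\ge4\ln n$, the number of evaluations is $\Omega(\Lambda\sqrt n\,\kappa^{-1/8})$. □

## 4 Upper Bounds

This section needs only Assumption 2.1, and the blocks may have different orders. We use two known facts about a sum $M=\sum_jM_j$ of positive semidefinite matrices of order $m$. When $M\succ0$, its *leverage scores* are $\ell_j=\operatorname{tr}(M^{-1}M_j)$, and they sum to $m$.

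**Lemma 4.1.**

1. *([3].) Some nonnegative combination of $O(m)$ of the $M_j$ lies between $M$ and $2M$.*
2. *(See [14, 16].) Let $M\succ0$. Keep each nonzero $M_j$ independently with probability $\pi_j\ge\min(1,\lambda\ell_j)$, and give it weight $1/\pi_j$. The resulting sum lies between $M/2$ and $3M/2$, except with probability at most $2me^{-\lambda/12}$.*

Part 2 follows from the matrix Chernoff bound [16, Theorem 1.1]. Each random summand is at most $M/\lambda$, because $M_j\preceq\ell_jM$. Summands with $\pi_j=1$ can be split into pieces of that size.

### 4.1 Term Reuse and Algorithm Schur:Reuse

Our plan is to sparsify slowly changing blocks separately from quickly changing ones. Grouping by dyadic lifetime is a standard device in dynamic data structures. Here Lemma 2.2 limits the sizes of the groups.

Call block $j$ *stable* on an interval $I$ if $\int_I\|V_j\|_F\le1$. We have $|\frac{d}{ds}\ln Y_j[\xi]|\le\|V_j\|_F$. So on such an interval the central matrices $Y_j(s)$ are within a factor $e$ of each other, and the $M_j(s)$ are within a factor $e^2$.

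Bisect $[0,L]$ repeatedly, assigning each midpoint to its right half. For each resulting interval $I$, let $G(I)$ be the set of blocks that are stable on $I$ but not on its parent. For $I=[0,L]$, let it be the set of all stable blocks. For each $s$, the sets $G(I)$ with $s\in I$ partition the blocks.

**Lemma 4.2.** *For every $k\ge1$,*

$$\sum_I\min(k,|G(I)|)\le19\sqrt{n\min(k,p)}\;L .$$

*Proof.* We may assume $k\le p$. Write $E=E(0,L)$.

Level $i\ge1$ has $2^i$ intervals, whose parents have length $2^{1-i}L$. By the Cauchy–Schwarz inequality, a block that is not stable on such a parent has $\int\|V_j\|_F^2>2^{i-1}/L$ there. Hence the sizes of the groups at level $i$ sum to at most $4LE/2^i$. The total is at most

$$k+\sum_{i\ge1}\min\big(2^ik,\ 4LE/2^i\big)\le k+8\sqrt{kLE}.$$

Now use $E\le5nL$ and $k\le n$. □

**Theorem 4.1.** *There is an absolute constant $\kappa_0$ such that, for every run, term reuse can provide a $\kappa_0$-approximation at every iterate with $O(\sqrt{n\min(m,p)}\,L)$ terms. Each term is evaluated at an iterate, no later than its first use. The choice of terms may depend on the whole path.*

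*Proof.* For each $I$ that contains an iterate, apply part 1 of Lemma 4.1 to the terms of $G(I)$ at the first such iterate. Store the selected terms. There are at most $\min(O(m),|G(I)|)$ of them.

By stability and Lemma 2.1, their weighted sum is within a factor $32e^2$ of $\sum_{j\in G(I)}M_j$ at every iterate in $I$. Let $\widehat M$ be the total of these weighted sums over the intervals containing the current $s$. Then $\widehat M$ is within a factor $32e^2$ of $M$. Lemma 4.2 gives the count. □

The following rule needs no knowledge of the future.

> **Algorithm Schur:Reuse**
>
> 1. Input: a parameter $\lambda\ge1$. Draw independent uniform numbers $\omega_1,\dots,\omega_p\in(0,1]$, once for the whole run.
> 2. At each iterate:
>    - (a) Obtain estimates $\tilde\ell_j$ within a factor 2 of the current leverage scores. Set $\pi_j=\min(1,\lambda\tilde\ell_j)$.
>    - (b) Declare block $j$ active if $\omega_j\le\pi_j$.
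>    - (c) For each active block, keep its stored term $N_j$ if its stored $Y_j$ is within a factor 11 of the current $Y_j$. Otherwise, or if nothing is stored, evaluate $N_j=M_j$ and store it with the current $Y_j$.
>    - (d) Return $\widehat M=\sum_{j\text{ active}}N_j/\pi_j$.

Three remarks explain how the rule is used.

1. The matrix $\widehat M$ serves as a preconditioner for $M$. A product of $M$ with a vector can be computed without forming any term.
2. Step (a) can use the random projection method of [14]. Write $M_j=H_jH_j^T$ as in [12, (49)], and let $x=M^{-1}\sum_jH_j\xi_j$ with independent standard Gaussian vectors $\xi_j$. Then $M_j[x]$ has mean $\ell_j$. This uses products and linear solves, whose cost we do not count.
3. The groups $G(I)$ appear only in the analysis.

**Theorem 4.2.** *Let $0<\delta\le\frac12$ and $\lambda=K\ln(nL/\delta)$. Algorithm Schur:Reuse evaluates*

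$$O\big(\sqrt{n\min(\lambda m,p)}\;L\big)$$

*terms in expectation. With probability at least $1-\delta$, every matrix that it returns is a $\kappa_0$-approximation of the current $M$, for an absolute constant $\kappa_0$. Both statements hold even if the run and the estimates depend on the $\omega_j$.*

*Proof.* Let $j\in G(I)$. The values of $Y_j$ at iterates in $I$ are within a factor $4e<11$ of each other. So block $j$ is evaluated at most once in $I$. By Lemma 2.1, it is evaluated there only if

$$\omega_j\le32\lambda\sup_{s\in I}\ell_j(s), \tag{12}$$

where $\ell_j(s)$ is the leverage score at the center. This event does not depend on the run.

Fix $s_I\in I$ and put $S=\sum_{j\in G(I)}M_j(s_I)$. For $s\in I$ we have $M(s)\succeq e^{-2}S$. Let $S^+$ be the pseudoinverse. For $x$ in the range of $S$,

$$M(s)^{-1}[x]=\max_y\big(2x^Ty-M(s)[y]\big)\le e^2S^+[x].$$

Also $M_j(s)\preceq e^2M_j(s_I)$, and the range of $M_j(s_I)$ lies in that of $S$. Hence $\ell_j(s)\le e^4\operatorname{tr}(S^+M_j(s_I))$, and

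$$\sum_{j\in G(I)}\sup_{s\in I}\ell_j(s)\le e^4m .$$

The expected number of $j\in G(I)$ satisfying (12) is thus at most $\min(32e^4\lambda m,|G(I)|)$. Lemma 4.2 gives the count.

For the approximation, Lemma 2.2 gives $\int_0^L\|V\|_F\le\sqrt{5n}\,L$. So we can cut $[0,L]$ into $O(\sqrt n\,L)$ intervals on which every block is stable. Fix one of them, and fix a value $s$ in it.

Consider any iterate in this interval. By (3) and Lemma 2.1, each term in use is within an absolute factor of $M_j(s)$. Each $\tilde\ell_j$ is within an absolute factor $K_1$ of $\ell_j(s)$. Put $\pi_j^\pm=\min(1,\lambda K_1^{\pm1}\ell_j(s))$. Then

$$\pi_j^-\le\pi_j\le\pi_j^+\le K_1^2\pi_j^- .$$

It follows that

$$cS^-\preceq\widehat M\preceq c^{-1}S^+,\qquad\text{where}\quad S^\pm=\sum_{j:\ \omega_j\le\pi_j^\pm}M_j(s)/\pi_j^\pm .$$

The probabilities $\pi_j^\pm$ are deterministic, so part 2 of Lemma 4.1 applies to $S^\pm$ with parameter $\lambda/K_1$. A union bound over the intervals, with $m\le n^2$, completes the proof. □

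### 4.2 Updating, Whole-Matrix Reuse, and Dropping

The next bound follows the pattern of [6, 7, 17]. We include it to show that Theorem 3.3 is attained.

**Theorem 4.3.** *For every run there is a sequence of 64-approximations that starts from $M(0)$ and uses $O(\sqrt{nm\min(m,d)}\,L)$ rank-one updates.*

*Proof.* See Appendix. □

**Theorem 4.4.** *Let $\kappa\ge9\cdot8^4$ and $\mu=(\kappa/9)^{1/4}$. Evaluate $M$ at the start, and again whenever the current $Y$ is not within a factor $\mu$ of its value at the last evaluation. In every run, this rule keeps a $\kappa$-approximation and makes $O\big((1+\sqrt n\,\kappa^{-1/8})L\big)$ evaluations.*

*Proof.* The approximation follows from (3).

Consider consecutive evaluations at $s$ and $t$. By Lemma 2.1, $Y(s)$ and $Y(t)$ are not within a factor $\mu/4\ge2$. So $s<t$, and the left side of (4) is at least $\mu/16$.

At most $L$ of these intervals have $t-s>1$. Each of the others satisfies $(t-s)E(s,t)\ge\mu/32$. By the Cauchy–Schwarz inequality, their number is at most $\sqrt{32L\,E(0,L)/\mu}=O(\sqrt n\,\kappa^{-1/8}L)$. □

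Finally, at feasible points the step length bound of Theorem 3.1 is sharp for a wide range of $\widehat p$.

**Theorem 4.5.** *Let $0<\alpha<\beta<\frac12$ be neighborhood parameters as in [12]. Let $(X,y,Z)$ be strictly feasible, with $\|Z^{1/2}XZ^{1/2}-\tau I\|_F\le\alpha\tau$. If $48m\ln(8m)\le\widehat p\le p$, then some choice of at most $\widehat p$ active blocks gives a predictor (2) that stays in the $\beta$-neighborhood for all*

$$0\le\theta\le\frac{(\beta-\alpha)\,\widehat p}{56\,p\sqrt n}.$$

*Proof.* See Appendix. □

## 5 Conclusions

We showed that, in the worst case, a constraint-reduced predictor loses in step length whatever it saves in terms. Storing and reweighting terms does give a worst-case saving, and $\sqrt{n\min(m,p)}\,L$ is the exact order of the number of terms needed for a constant-factor approximation. We also found the exact orders for rank-one updating and for whole-matrix reuse.

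These results count terms, updates, and evaluations. They are not lower bounds on the arithmetic cost of SDP. Theorems 3.2–3.4 concern spectral approximation, so they do not cover a method that needs accuracy for only one right-hand side. Nonnegative weights are essential in Theorem 3.2, since at most $m(m+1)/2$ terms span all the others. Our hard problems need blocks of order at least two, so the lower bounds do not cover LP.

We do not know whether an online rule can avoid the logarithm in Theorem 4.2. The best dependence on $\kappa$ in Theorems 3.2 and 3.3 is also open.

## A Appendix: Proofs

**Proof of Lemma 2.1.** Put $\bar Z=Z(s)^{-1/2}ZZ(s)^{-1/2}$ and $\bar X=Z(s)^{1/2}XZ(s)^{1/2}/\tau$. The point and the center have the same residuals, so $(\bar X-I)\bullet(\bar Z-I)=0$.

Use an orthonormal basis in which $\bar Z=\operatorname{diag}(z_i)$, and set $e_i=z_i\bar X_{ii}-1$. The $e_i$ are the diagonal entries of the symmetric matrix $\bar Z^{1/2}\bar X\bar Z^{1/2}-I$, which has the same eigenvalues as $XZ/\tau-I$. So (1) gives $\sum e_i^2\le\frac14$.

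The orthogonality relation becomes

$$D^2:=\sum_i\frac{(z_i-1)^2}{z_i}=\sum_ie_i\frac{z_i-1}{z_i}\le\frac{D}{2\sqrt{z_{\min}}}.$$

Since $D\ge|1-z_{\min}|/\sqrt{z_{\min}}$, we get $z_{\min}\ge\frac12$. Then $D^2\le\frac12$, which forces $z_i\in[\frac12,2]$ for all $i$.

Condition (1) depends only on the eigenvalues of $XZ$, so the same argument applies with $\bar X$ and $\bar Z$ exchanged. The statement about $M_j$ follows from monotonicity of the Kronecker product on positive definite matrices. □

**Proof of Lemma 2.2.** For (I), put $D_X=\rho I-X^*$ and $D_Z=\rho I-Z^*$. For (F), put $D_X=D_Z=0$. Define

$$\Phi(s)=X(s)\bullet D_Z+D_X\bullet Z(s),\qquad \Gamma(s)=\big(\Phi(s)-e^{-s}D_X\bullet D_Z\big)/\tau_0 .$$

Let $h=t-s$ and $\Delta=e^{-s}-e^{-t}$. The matrix $X(s)-X(t)-\Delta D_X$ is orthogonal to all the $A_i$, and $Z(s)-Z(t)-\Delta D_Z$ lies in their span. Their inner product therefore vanishes, which gives

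$$(X(s)-X(t))\bullet(Z(s)-Z(t))=-\Delta\,\tau_0\,(\Gamma(t)-\Gamma(s)).$$

At centers, $X=\sqrt\tau\,Y^{-1}$ and $Z=\sqrt\tau\,Y$. With $\tau=\tau_0e^{-s}$ and $\tau'=\tau_0e^{-t}$, the left side equals $n(\tau+\tau')-\sqrt{\tau\tau'}\sum_i(\mu_i+1/\mu_i)$. Dividing by $\sqrt{\tau\tau'}$, we obtain

$$\sum_i\frac{(\mu_i-1)^2}{\mu_i}=2\sinh(h/2)\,\big[n\tanh(h/4)+\Gamma(t)-\Gamma(s)\big]. \tag{13}$$

Divide (13) by $h^2$ and let $h\to0$. This gives $\|V\|_F^2=n/4+\Gamma'(s)$, so

$$E(s,t)=nh/4+\Gamma(t)-\Gamma(s).$$

Since $\tanh(h/4)\le h/4$, (13) implies (4).

For (F) we have $\Gamma=0$, and the proof is complete. For (I), put $\psi=e^{-s}$ and expand

$$(X(s)-X^*-\psi D_X)\bullet(Z(s)-Z^*-\psi D_Z)=0.$$

Discarding the nonnegative quantities $X(s)\bullet Z^*$ and $X^*\bullet Z(s)$ gives

$$\Phi(s)\le n\tau_0+X^*\bullet D_Z+D_X\bullet Z^*+\psi\,D_X\bullet D_Z\le4n\tau_0 .$$

The last step holds because $X^*$, $Z^*$, $D_X$, and $D_Z$ all lie between $0$ and $\rho I$. Thus $\Gamma(L)\le4n$. Also $\Gamma(0)\ge0$, since $D_X\bullet D_Z\le\rho\operatorname{tr}D_Z$. Hence $E(0,L)\le nL/4+4n\le5nL$. □

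**Proof of Lemma 3.1.** By uniqueness, it suffices to exhibit a positive definite solution of (5) with $X=\tau Z^{-1}$.

Put $a=1-\varphi+\epsilon$ and $\epsilon'=(1-\varphi)\tau^*+\epsilon$. Take all links equal to zero and all $\eta_i$ equal to a common $\eta$. By (5), the constant singles have slack $a$, and the attached singles have slack $z=\eta+\epsilon'$.

If $v>0$, choose $\chi$ so that the slack on $B$ is $v\tau/(1-\varphi+\epsilon v)$. Choose $\zeta_i$ so that each pair carries

$$P=\begin{bmatrix}a&\eta\\ \eta&(\eta^2+\tau)/a\end{bmatrix}.$$

This has the stated form, with $u=\eta/a$.

Since $\det P=\tau$, we get $X_{22}=a$ and $X_{12}=-\eta$. The only remaining equation in (5) is $-2\eta+w\tau/z=\epsilon w$, that is,

$$(\eta+\epsilon')(\eta+\epsilon w/2)=w\tau/2 .$$

It has a solution with both factors positive.

In the stated range of $\tau$, we have $\epsilon'\le3\tau\le\sqrt\tau/2$ and $\epsilon w/2\le\sqrt\tau/2$. One factor is at least $\sqrt{w\tau/2}$ and the other is at most that, so

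$$\sqrt{w\tau/2}-\sqrt\tau/2\le\eta\le\sqrt{w\tau/2}.$$

This gives the bounds on $z$.

Since $0\le\eta\le1$, we have $0\le\eta-u\le\tau\le\sqrt\tau/2$. Hence $\sqrt{w\tau/2}-\sqrt\tau\le u\le\sqrt{w\tau/2}$, and

$$u(\tau)-u(\tau')\ge\sqrt\tau\,\big(\sqrt{w/2}\,(1-e^{-h/2})-1\big).$$

Inequality (6) follows from $1-e^{-h/2}\ge0.39\min(h,1)$. □

**Proof of Theorem 4.3.** Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $\widehat M^{-1}M(s)$, and put $\Psi=\sum_i|\ln\mu_i|$. Initially $\Psi=0$.

At each iterate, reset to 1 every eigenvalue outside $[\frac12,2]$. Each reset is a rank-one update of $\widehat M$ that leaves the other eigenvalues unchanged, and it reduces $\Psi$ by at least $\ln2$. Afterwards $\widehat M$ is a 4-approximation of $M(s)$. By Lemma 2.1, it is a 64-approximation of the matrix at the iterate.

While $\widehat M$ is fixed, Rellich's theorem lets us choose eigenvalues and $M(s)$-orthonormal eigenvectors $x_i$ analytic in $s$. The block diagonal matrices

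$$B_i=Y^{-1/2}\Big(\sum_l(x_i)_lA_l\Big)Y^{-1/2}$$

are orthonormal in the Frobenius inner product, and

$$\frac{d}{ds}\ln\mu_i=\frac{dM}{ds}[x_i]=-2\operatorname{tr}(VB_i^2).$$

So $\Psi$ grows at rate at most $2\sqrt m\,\big(\sum_i\|VB_i\|_F^2\big)^{1/2}$.

The inner sum is at most $m\|V\|_F^2$. It is also at most the corresponding sum over an orthonormal basis of all block diagonal matrices, which is at most $d\|V\|_F^2$. The total increase of $\Psi$ is therefore at most

$$2\sqrt{m\min(m,d)}\int_0^L\|V\|_F\le2\sqrt{5nm\min(m,d)}\;L .$$

Dividing by $\ln 2$ bounds the number of updates. □

**Proof of Theorem 4.5.** Apply part 2 of Lemma 4.1 with $\lambda=12\ln(8m)$ and $\pi_j=\min(1,\lambda\ell_j+\widehat p/(4p))$.

The expected number of blocks kept is at most $\widehat p/2$, so with probability at least $\frac12$ no more than $\widehat p$ are kept. The spectral bound fails with probability at most $\frac14$. All weights are at most $4p/\widehat p$. Hence some set of at most $\widehat p$ blocks has an unweighted sum $\widehat M\succeq M/R$, where $R=8p/\widehat p$.

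At a feasible point, the predictor solves $\widehat M\Delta y=g$ with $g_i=A_i\bullet X$. By the Cauchy–Schwarz inequality, $M^{-1}[g]\le X\bullet Z\le2n\tau$. Therefore

$$M[\Delta y]\le R\,\widehat M^{-1}[g]\le2R^2n\tau .$$

Put $D=Z^{-1/2}\Delta Z\,Z^{-1/2}$. By (1), $M[\Delta y]\ge\frac\tau2\|D\|_F^2$, so $\|D\|_F\le2R\sqrt n$.

Let $\delta=\|Z^{1/2}\Delta X\Delta Z\,Z^{-1/2}\|_F/\tau$ and $\delta_\epsilon=\|Z^{1/2}\Delta X_\epsilon Z^{1/2}\|_F/\tau$. Here $\Delta X_\epsilon$ equals $-\operatorname{symm}(X_j\Delta Z_jZ_j^{-1})$ on the inactive blocks and zero on the others. By [12, Lemma 3.2 and (43)], the predictor stays in the $\beta$-neighborhood for

$$\theta\le\Big(1+\frac{\delta_\epsilon}{\beta-\alpha}+\sqrt{\frac{\delta}{\beta-\alpha}}\Big)^{-1}.$$

From (1) and (2),

$$\delta_\epsilon\le\tfrac32\|D\|_F\le3R\sqrt n,\qquad \delta\le\tfrac32(\sqrt n+\|D\|_F)\|D\|_F\le9R^2n .$$

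So every $\theta\le(\beta-\alpha)/(7R\sqrt n)$ is allowed. □
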